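# The Value of Label Feedback in Online Maximization of Non-Decomposable Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for the F-measure, the Jaccard index, and related metrics are compared with the Expected Test Utility (ETU) benchmark, which knows all inputs in advance but sees no labels. An online learner sees past labels but no future inputs. We ask how much these labels are worth when the conditional probabilities are known exactly, so that they teach the learner nothing. We show that they let the learner exceed the ETU benchmark, and we determine the largest possible factor at every horizon $n$. It is the harmonic number $H_n$ for the Jaccard index and $H_{n+1}-1/2$ for $F_1$, and the unregularized OMMA algorithm attains it. If the ETU value is at most $u$ and at least $\mu\ge1$ positives are expected, the largest additive gain is of exact order $u\ln(1+1/\sqrt{u\mu})$. We then consider i.i.d. inputs and general linear-fractional utilities under a margin condition, and compute the leading term of the optimal utility with and without past labels and future inputs. In the smooth case, past labels are worth more than future inputs when label noise exceeds input noise, and less when it is smaller.

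## 1 Introduction

Metrics such as the F-measure and the Jaccard index are computed from the confusion matrix of a whole test set. The best prediction for one instance therefore depends on what happens on the others. Two standard optima account for this dependence [Ye et al., 2012, Dembczyński et al., 2017]. The *Population Utility* (PU) optimum is the classifier with the best population confusion matrix. The *Expected Test Utility* (ETU) optimum is the prediction sequence with the best expected score on a given list of inputs.

Kotłowski et al. [2026] use the ETU optimum as the hindsight benchmark for online prediction. They distinguish *label-adaptive* algorithms, which use past labels, from *label-oblivious* ones, which do not. For linear-fractional (LF) metrics, they prove the same $O(n^{-1/2})$ regret bound for both kinds. The benchmark, however, is itself label-oblivious, and its information is not comparable with that of a label-adaptive learner. This suggests a question: *can an online learner beat the hindsight benchmark, and by how much?*

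With exact conditional probabilities, past labels carry no information about future labels. They still reveal how lucky the learner has been. Consider the Jaccard index on two instances, each positive with probability $1/4$. The ETU optimum predicts both as positive and scores $1/4$. An online learner can predict the first as positive, and the second as positive only if the first was a miss. It scores $\frac14\cdot\frac78+\frac34\cdot\frac18=\frac5{16}$. The learner keeps the denominator small after good luck and enlarges it after bad luck.

**Our contribution.** We first show that, for every metric monotone in true positives, the score of any label-adaptive strategy is stochastically dominated by that of a threshold tuned on the test labels. From this we derive the exact worst-case ratio between adaptive and ETU values for precision, the Jaccard index, and every $F_\beta$. We also determine the worst-case additive gain up to constants, for all ETU values and all expected numbers of positives $\mu\ge1$. For i.i.d. inputs, we give one formula for the leading-order value of past labels and of future inputs. It yields the best achievable ETU regret, including its sign. Finally, we compute the corresponding constant for OMMA [Kotłowski et al., 2024]. This algorithm does not know the input distribution, yet it outscores the PU-optimal classifier when the margin exponent is below $1/3$.

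**Related work.** The closest results are the regret bounds of Kotłowski et al. [2024, 2026] and the ETU–PU comparisons of Ye et al. [2012] and Dembczyński et al. [2017]. They bound the learner's shortfall or compare label-oblivious optima, and they do not quantify the gain from feedback. Lewis [1995] and Natarajan et al. [2015] prove by an exchange argument that the ETU optimum selects the most probable instances. Theorem 3.1 extends that argument to adaptive strategies. Lipton et al. [2014] discuss the optimism of empirically tuned $F_1$ thresholds for rare labels, for which Theorems 3.2 and 3.3 give tight bounds.

Improving an expected ratio by reacting to luck is an old idea. It underlies the stopping problem of Chow and Robbins [1965] and the dynamic manipulation of Sharpe ratios [Goetzmann et al., 2007]. The term *adaptivity gap* is due to Dean et al. [2008]. Our margin condition is of the type introduced by Mammen and Tsybakov [1999] and used for the F-measure by Chzhen [2019].

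## 2 Problem setup

In round $t=1,\dots,n$, the learner observes an input $x_t$, predicts $\hat y_t$, and observes the label $y_t$. Labels and predictions take finitely many values. Given the inputs $x^n$, the labels are independent with laws $\mathbb P(\cdot\mid x_t)$, which the learner knows. In the binary case we write $\eta_t=\eta(x_t)=\mathbb P(y_t=1\mid x_t)$.

**Utility metrics.** An LF utility has the form

$$\psi=\frac{\sum_t N(y_t,\hat y_t)}{\sum_t D(y_t,\hat y_t)},\qquad 0\le N\le D\le1,$$

with $0/0=0$. Our main examples are the binary *Tversky utilities* [Tversky, 1977], written in terms of the counts of true positives, false positives, and false negatives:

$$\psi=\frac{\mathrm{tp}}{\mathrm{tp}+a\,\mathrm{fp}+b\,\mathrm{fn}},\qquad a\in(0,1],\quad b\in[0,1].\tag{1}$$

The Jaccard index has $a=b=1$, and precision has $a=1$, $b=0$. The $F_\beta$-measure has $a=1/(1+\beta^2)$ and $b=1-a$.

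**Cost-sensitive rules and OMMA.** For real $\lambda$, let $h_\lambda(x)$ maximize $\mathbb E[N(y,\hat y)-\lambda D(y,\hat y)\mid x]$ over $\hat y$, with fixed tie-breaking. For (1), this rule thresholds $\eta(x)$ at

$$\theta(\lambda)=\frac{a\lambda}{1+(a+b-1)\lambda}.$$

For an LF utility, label-adaptive OMMA predicts $h_{\lambda_{t-1}}(x_t)$, where $\lambda_{t-1}$ is its own utility on the first $t-1$ rounds [Kotłowski et al., 2026, Section 4]. We use it without regularization and set $\lambda_0=0$.

**ETU and feedback benchmarks.** The ETU value $\psi^\star_{\rm ETU}(x^n)$ is the largest expected utility of a fixed prediction sequence. For random inputs, the ETU regret of an algorithm is $R_n^{\rm ETU}=\mathbb E[\psi^\star_{\rm ETU}(x^n)]-\mathbb E[\psi]$. We define the *feedback value* $\psi^\star_{\rm FB}(x^n)$ as the largest expected utility of a strategy whose $t$-th prediction may depend on $x^n$, $y^{t-1}$, and independent randomness. It bounds the expected utility of every online algorithm.

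## 3 Arbitrary Input Sequences

In this section the labels are binary and the inputs are fixed. Sort the instances by decreasing $\eta_t$, breaking ties in a fixed way. Let $\psi_k$ be the realized utility of predicting exactly the first $k$ as positive. Then $\psi_{\max}=\max_{0\le k\le n}\psi_k$ is the score obtained by choosing the cutoff after seeing all test labels.

Following Natarajan et al. [2015], call a utility *TP-monotone* if it is nondecreasing in $\mathrm{tp}$ when the numbers of predicted and actual positives are fixed. The utilities (1) have this property.

**Theorem 3.1** (Feedback is dominated by threshold tuning)**.** *Let $\psi$ be TP-monotone. Every label-adaptive strategy, even one that chooses the order of the instances adaptively, satisfies*

$$\mathbb P(\psi\ge s)\le\mathbb P(\psi_{\max}\ge s)\qquad\text{for all }s.$$

The comparison does not hold pathwise, since an adaptive strategy need not select the most probable instances. It reduces the problem to a maximal inequality, and the next theorem shows that the reduction loses nothing in the worst case.

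**Theorem 3.2** (Exact adaptivity gap)**.** *For the utility (1), let*

$$\Gamma_n=1+\sum_{k=1}^{n-1}\frac{a}{1+ak}.$$

*For every input sequence of length $n$,*

$$\psi^\star_{\rm ETU}\le\psi^\star_{\rm FB}\le\mathbb E[\psi_{\max}]\le\Gamma_n\,\psi^\star_{\rm ETU}.$$

*The constant is optimal for every $n$. For $(\eta_1,\dots,\eta_n)=(\epsilon,a\epsilon,\dots,a\epsilon)$, the expected utility of OMMA divided by $\psi^\star_{\rm ETU}$ tends to $\Gamma_n$ as $\epsilon\to0$. For the constant sequence $\eta_t=\epsilon$, the limit is at least $\Gamma_n-1+a$.*

With $H_n=\sum_{k\le n}1/k$, the gap is $H_n$ for precision and the Jaccard index, and $H_{n+1}-1/2$ for $F_1$. The constant sequence is an i.i.d. problem with no informative features. Even there, OMMA can score about $\ln n$ times the hindsight optimum.

The extremal sequences have small utility. The next result describes the gain at every utility level. Define

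$$\Delta(u,\mu)=\sup\Big\{\psi^\star_{\rm FB}-\psi^\star_{\rm ETU}:\ \psi^\star_{\rm ETU}\le u,\ \sum_t\eta_t\ge\mu\Big\},$$

where the supremum is over all horizons and all probability sequences.

**Theorem 3.3** (Horizon-free value of feedback)**.** *Let $b>0$. There are constants $c,C>0$, depending only on $a$ and $b$, such that for all $u\in(0,1]$ and $\mu\ge1$,*

$$c\,u\ln\Big(1+\frac1{\sqrt{u\mu}}\Big)\le\Delta(u,\mu)\le C\,u\ln\Big(1+\frac1{\sqrt{u\mu}}\Big).$$

*The same bounds hold with $\mathbb E[\psi_{\max}]$ in place of $\psi^\star_{\rm FB}$.*

The relative gain is thus governed by the product $u\mu$. It is of order $(u\mu)^{-1/2}$ when this product is large, and it grows logarithmically as the product tends to zero. A long test set does not remove the effect for a rare label, which matters for macro-averaged metrics. The effect is also not caused by the convention $0/0=0$: any other value in $[0,1]$ changes expected utilities by at most $e^{-\mu}$.

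## 4 I.i.d. Input Sequences

We now fix a distribution of $(x,y)$ and let $n$ grow. The utility may be any binary, multi-class, or multi-label LF utility with

$$\gamma:=\mathbb E\big[\min_{\hat y}D(y,\hat y)\big]>0.$$

This includes the unregularized F-measure and Jaccard index whenever positives occur.

Let $\lambda^\star$ be the optimal PU value and let $h^\star=h_{\lambda^\star}$. The map $\Phi(\lambda)=\mathbb E[(N-\lambda D)(y,h_\lambda(x))]$ is a supremum of affine functions with slopes at most $-\gamma$. It vanishes at $\lambda^\star$, and $h^\star$ is PU-optimal [Dinkelbach, 1967; Kotłowski et al., 2026, Proposition 4.1]. Put

$$r=N-\lambda^\star D,\qquad r^\star=r(y,h^\star(x)),\qquad d=\mathbb E[D(y,h^\star(x))].$$

The variable $r^\star$ has mean zero. We split its variance into *input noise* and *label noise*:

$$\sigma_x^2=\operatorname{Var}\mathbb E[r^\star\mid x],\qquad \sigma_y^2=\mathbb E\operatorname{Var}(r^\star\mid x),\qquad\sigma^2=\sigma_x^2+\sigma_y^2.$$

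The cost of departing from $h^\star$ is $\ell(x,\hat y)=\mathbb E[r^\star-r(y,\hat y)\mid x]\ge0$. Let $\operatorname{gap}(x)=\min_{\hat y\ne h^\star(x)}\ell(x,\hat y)$.

**Assumption 4.1** (Margin)**.** There are $\alpha\in(0,1]$ and $C<\infty$ such that $\mathbb P(\operatorname{gap}(x)\le\epsilon)\le C\epsilon^\alpha$ for all $\epsilon>0$.

For a standard normal variable $Z$, define

$$\Psi(z)=\Phi(\lambda^\star+z)+dz,\qquad g_n(\tau)=\frac1d\,\mathbb E\,\Psi\Big(\frac{\tau Z}{d\sqrt n}\Big),\qquad\rho_n=n^{-(1+\alpha)/2}.$$

We compare four kinds of information $\mathcal I_t$ available in round $t$. For each kind, $V_n$ is the optimal expected utility of a strategy that knows the distribution.

| Strategy class | $\mathcal I_t$ | Optimal value | $v(s)$ |
|---|---|---|---|
| Online, label-oblivious | $x^t$ | $V_n^{\rm obl}$ | $s\sigma_x^2$ |
| Online, label-adaptive | $x^t,\ y^{t-1}$ | $V_n^{\rm ad}$ | $s\sigma_x^2+s\sigma_y^2$ |
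| All inputs | $x^n$ | $V_n^{\rm ETU}=\mathbb E\psi^\star_{\rm ETU}$ | $\sigma_x^2$ |
| All inputs and past labels | $x^n,\ y^{t-1}$ | $V_n^{\rm FB}=\mathbb E\psi^\star_{\rm FB}$ | $\sigma_x^2+s\sigma_y^2$ |

The last column gives the variance that has been revealed after a fraction $s$ of the rounds. Let $B_n$ be the expected utility of $h^\star$ on $n$ examples.

**Theorem 4.2** (Value of information)**.** *Under Assumption 4.1, in each of the four cases,*

$$V_n=B_n+\int_0^1g_n\big(\sqrt{v(s)}\big)\,ds+o(\rho_n).$$

*Up to $o(\rho_n)$, this value is attained by*

$$\hat y_t=h_{\lambda^\star+\xi_t}(x_t),\qquad\xi_t=\mathbb E\Big[\frac1{nd}\sum_{i\ne t}r_i^\star\ \Big|\ \mathcal I_t\Big].\tag{2}$$

To first order, $\lambda^\star+\xi_t$ is the forecast of the final score. Future inputs and past labels are useful for the same reason: both improve this forecast.

Call the problem *regular* if Assumption 4.1 holds and $\Psi(z)\sim c_\Psi|z|^{1+\alpha}$ as $z\to0$, for some $c_\Psi>0$. In this case set $\kappa=c_\Psi d^{-2-\alpha}\,\mathbb E|Z|^{1+\alpha}$. For (1), regularity holds when the density of $\eta(x)$ near the optimal threshold is asymptotic to a positive multiple of $|\eta-\theta(\lambda^\star)|^{\alpha-1}$. A continuous positive density gives the smooth case $\alpha=1$.

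**Corollary 4.3** (Past labels versus future inputs)**.** *Under Assumption 4.1, if $\sigma_y^2\ge\frac54\sigma_x^2$, then $V_n^{\rm ad}\ge V_n^{\rm ETU}-o(\rho_n)$. For a regular problem, the smallest ETU regret of an online strategy is*

$$V_n^{\rm ETU}-V_n^{\rm ad}=\kappa\Big(\sigma_x^{1+\alpha}-\frac2{3+\alpha}\,\sigma^{1+\alpha}+o(1)\Big)\rho_n.$$

*For $\alpha=1$, this equals $\kappa(\sigma_x^2-\sigma_y^2+o(1))/(2n)$.*

The break-even value of $\sigma_y^2/\sigma_x^2$ is $1$ at $\alpha=1$ and tends to $5/4$ as $\alpha\to0$.

Rule (2) needs $\lambda^\star$ and $d$. OMMA uses its current score in place of a forecast of the final score, so it reacts to luck too strongly, by a factor of about $n/t$. It can nevertheless profit.

**Theorem 4.4** (Expected utility of OMMA)**.** *For a regular problem with $\alpha<1$, label-adaptive OMMA satisfies*

$$\mathbb E[\psi]=B_n+\Big(\frac{2(1-3\alpha)}{(1-\alpha)(3-\alpha)}\,\kappa\sigma^{1+\alpha}+o(1)\Big)\rho_n.$$

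*For $\alpha=1$, it satisfies $\mathbb E[\psi]=B_n-(\kappa\sigma^2+o(1))\,n^{-1}\ln n$.*

If $\sigma>0$, OMMA therefore eventually outscores $h^\star$ when $\alpha<1/3$, and falls behind it when $\alpha>1/3$.

**Example.** Take $F_1$ with $\eta(x)$ uniform on $[0,1]$. The optimal threshold solves $(1-\theta)^2=\theta$, and $r=y\hat y-\theta(y+\hat y)$. Direct integration gives $\sigma_x^2\approx0.0115$ and $\sigma_y^2\approx0.0508$. The best online strategy thus has negative ETU regret for all large $n$.

Now redistribute the mass in a small neighborhood of $\theta$ to obtain a regular problem with $\alpha=0.1$, preserving the mass and the mean on each side of $\theta$. This leaves $\lambda^\star$ and $\sigma$ unchanged and changes $\sigma_x$ arbitrarily little. We have $(\sigma_x/\sigma)^{1.1}\approx0.39$, while the coefficient in Theorem 4.4 is about $0.54$. On this fixed distribution, OMMA itself has negative ETU regret for all large $n$.

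## 5 Conclusion

The ETU value does not bound what an online learner can score. Feedback can multiply it by exactly $\Gamma_n$ in the worst case, and the gain can persist for all large $n$ on a fixed distribution. This is consistent with the known upper bounds on ETU regret. It does mean that part of a label-adaptive online score can come from reacting to luck, and this part does not transfer to a frozen classifier.

Several limitations remain. We assume exact conditional probabilities, and our results on OMMA concern its unregularized version. The constants in Theorem 3.3 are not optimized. Assumption 4.1 excludes an atom at the optimal threshold, where a strategy can change the denominator at first order and our linearization does not apply.

## A Auxiliary Facts

The positive constants $c$ and $C$ may change from line to line. In Appendix B they depend only on $a$ and $b$. In Lemma A.2 and Appendix C they may depend on the utility and the distribution, but not on $n$ or the strategy. A randomized strategy is a mixture of deterministic ones, so we consider only deterministic strategies.

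**Lemma A.1** (Expected ratio versus ratio of expectations)**.** *For the utility (1) and fixed predictions, let $S=\mathrm{tp}+a\,\mathrm{fp}+b\,\mathrm{fn}$. Then*

$$\frac{\mathbb E\,\mathrm{tp}}{\mathbb ES+1}\le\mathbb E\psi\le\frac{\mathbb E\,\mathrm{tp}}{\mathbb ES-1},$$

*where the upper bound requires $\mathbb ES>1$.*

*Proof.* Write $S=\sum_tD_t$ with independent $D_t\in[0,1]$, and let $W_t=S-D_t$. Then

$$\mathbb E\psi=\sum_{t:\hat y_t=1}\eta_t\,\mathbb E\frac1{1+W_t},\qquad\mathbb ES-1\le\mathbb EW_t\le\mathbb ES.$$

Jensen's inequality gives the lower bound. For $z\in(0,1]$, convexity gives $z^{D_i}\le1-(1-z)D_i$, so $\mathbb Ez^{W_t}\le e^{-(1-z)\mathbb EW_t}$. Integrating over $z$ yields $\mathbb E[1/(1+W_t)]\le1/\mathbb EW_t$. □

**Lemma A.2** (Properties of $\Psi$)**.** *Suppose Assumption 4.1 holds. Let*

$$\delta(x,\hat y)=\mathbb E[D(y,\hat y)-D(y,h^\star(x))\mid x],\qquad\Psi'(z)=-\mathbb E\,\delta(x,h_{\lambda^\star+z}(x)).$$

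*If $\hat y=h_{\lambda^\star+z}(x)\ne h^\star(x)$, then $\operatorname{gap}(x)\le\ell(x,\hat y)\le|z|$. The function $\Psi$ is convex and nonnegative, $\Psi(0)=0$, and $\Psi'$ is a subgradient. Moreover,*

$$|\Psi'(z)|\le C|z|^\alpha,\qquad|\Psi(z)-\Psi(z')|\le C(|z|+|z'|)^\alpha|z-z'|.\tag{3}$$

*For a regular problem, $\Psi'(z)\sim(1+\alpha)c_\Psi\operatorname{sgn}(z)|z|^\alpha$ as $z\to0$.*

*Proof.* Subtracting the contribution of $h^\star$ in the definition of $\Phi$ gives

$$\Psi(z)=\mathbb E\max_{\hat y}\{-\ell(x,\hat y)-z\delta(x,\hat y)\}.\tag{4}$$

The maximum is attained at $h_{\lambda^\star+z}(x)$, and the term with $\hat y=h^\star(x)$ is zero. Since $|\delta|\le1$, the maximizer has $\ell\le|z|$. Convexity, nonnegativity, and the subgradient property follow from (4).

The maximizer differs from $h^\star$ with probability at most $C|z|^\alpha$, which gives (3). For the last claim, bound $\Psi'(z)$ by the difference quotients of $\Psi$ between $z$ and $(1\pm\epsilon)z$. Then let $z\to0$, followed by $\epsilon\to0$. □

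## B Arbitrary Input Sequences: Proofs

Throughout, $P=\sum_ty_t$. We write $\mathrm{tp}_k$ and $S_k$ for the numerator and denominator of $\psi_k$.

### B.1 Domination by threshold tuning

*Proof of Theorem 3.1.* Call $w:\{0,1\}^n\to\mathbb R$ *left-monotone* if exchanging a $0$ with a $1$ to its right never decreases $w$. Consider a game with $n$ ordered slots. In each move, the player puts an unused instance into an empty slot and then sees its label. The payoff is $w$ evaluated at the labels in slot order.

We claim that, for left-monotone $w$, it is optimal to arrange the instances by decreasing $\eta_t$. We use induction on $n$, the case $n=1$ being trivial. Fix the first move and the label it reveals. The payoff is a left-monotone function of the remaining slots, and the law of the remaining labels is unchanged. By induction, sorting the remaining instances is an optimal continuation. This continuation is the same for both values of the revealed label, so some fixed permutation is optimal.

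Suppose that a fixed permutation has probabilities $p<q$ in slots $i<j$. Exchanging the two instances changes the expected payoff by

$$(q-p)\,\mathbb E\big[w(\dots,1,\dots,0,\dots)-w(\dots,0,\dots,1,\dots)\big]\ge0.$$

Repeated exchanges prove the claim.

Any prediction strategy can play this game. It puts each instance predicted positive into the leftmost empty slot, and each instance predicted negative into the rightmost empty slot. At the end, its positive predictions occupy a prefix. Its utility is therefore at most the best utility of a prefix.

Let $w$ be the indicator that this best utility is at least $s$. Moving a $1$ to the left preserves $P$ and does not decrease the number of positives in any prefix. By TP-monotonicity, $w$ is left-monotone. The claim bounds its expectation by $\mathbb P(\psi_{\max}\ge s)$. □

### B.2 The exact adaptivity gap

*Proof of Theorem 3.2.* The first inequality is immediate, and the second follows from Theorem 3.1. If the $(k+1)$-st sorted instance is positive, then $\psi_{k+1}\ge\psi_k$. Otherwise, the numerator is unchanged and the denominator increases by $a$. Hence, for $1\le k<n$,

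$$(\psi_k-\psi_{k+1})_+\le\frac{a}{S_k+a}\,\psi_k.\tag{5}$$

If $\psi_k>0$, then $\mathrm{tp}_k\ge1$, and $a\le1$ gives $S_k\ge1+a(k-1)$. Since $\psi_0=0$,

$$\psi_{\max}\le\psi_n+\sum_{k=1}^{n-1}(\psi_k-\psi_{k+1})_+\le\psi_n+\sum_{k=1}^{n-1}\frac a{1+ak}\,\psi_k.$$

Each $\psi_k$ has expectation at most $\psi^\star_{\rm ETU}$. This proves the upper bound.

For the lower bound, fix $n$ and take $(\eta_1,\dots,\eta_n)=(\epsilon,a\epsilon,\dots,a\epsilon)$. Two or more positives occur with probability $O(\epsilon^2)$. A set of $k$ positive predictions containing the only positive scores $1/(1+a(k-1))$. The probabilities in such a set sum to at most $\epsilon(1+a(k-1))$, with equality for a prefix. Thus $\psi^\star_{\rm ETU}=\epsilon+O(\epsilon^2)$.

OMMA has $\lambda_{t-1}=0$ and predicts positive up to and including the first positive label. Its score is then at least $1/n$. If $\epsilon<\theta(1/n)$, it predicts negative from then on, unless a second positive occurs. Its expected utility is therefore

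$$\sum_{k=1}^n\frac{\eta_k}{1+a(k-1)}+O(\epsilon^2)=\Gamma_n\epsilon+O(\epsilon^2).$$

For $\eta_t=\epsilon$, the same sum equals $\epsilon(\Gamma_n-1+a)/a$. With $k\ge1$ positive predictions, $\psi\le\mathrm{tp}/(ak)$. Hence $\psi^\star_{\rm ETU}\le\epsilon/a$, which proves the last claim. □

### B.3 The horizon-free bound

*Proof of Theorem 3.3.* Write $f(u,\mu)=u\ln(1+(u\mu)^{-1/2})$ and $U=\psi^\star_{\rm ETU}$. By Theorem 3.1, it suffices to prove the upper bound for $\mathbb E\psi_{\max}$ and the lower bound for $\psi^\star_{\rm FB}$.

**Upper bound.** Since $f$ decreases in $\mu$, we may assume $\sum_t\eta_t=\mu$. We have

$$\max\{ak,bP\}\le S_k\le k+P.$$

Let $\lambda=\max_{k\ge1}\mathbb E\,\mathrm{tp}_k/\mathbb ES_k\le1$. Lemma A.1 gives

$$\lambda\le U+\frac u{b\mu}\le Cu,\qquad\mathbb E\,\mathrm{tp}_k\le Cu(k+\mu).\tag{6}$$

The process $M_k=\mathrm{tp}_k-\mathbb E\,\mathrm{tp}_k$ is a martingale with variance at most $\mathbb E\,\mathrm{tp}_k$. We have $S_k=(1-a-b)\mathrm{tp}_k+ak+bP$ and $\mathbb E[\mathrm{tp}_k-\lambda S_k]\le0$. Therefore

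$$\mathrm{tp}_k-\lambda S_k\le2|M_k|+\lambda|P-\mu|.$$

For $L\ge\mu$, apply Doob's inequality on each block $2^iL\le k+L<2^{i+1}L$. With (6), this gives

$$\mathbb E\max_{k\ge1}\frac{(\mathrm{tp}_k-\lambda S_k)_+}{k+L}\le C\sum_{i\ge0}\frac{\sqrt{u2^iL}}{2^iL}+\frac{Cu\sqrt\mu}L\le C\sqrt{\frac uL}.\tag{7}$$

Suppose first that $u\mu\ge1$. On the event $P\ge\mu/2$, we have $S_k\ge c(k+\mu)$. By Chebyshev's inequality, the complement has probability at most $4/\mu\le4\sqrt{u/\mu}$. Using (6) and (7) with $L=\mu$,

$$\mathbb E\psi_{\max}-U\le C\sqrt{u/\mu}\le Cf(u,\mu).$$

Now suppose that $u\mu<1$. Let $L=\lceil1/u\rceil\ge\mu$ and $L'=\min\{L,n\}$. For $k\ge L$ we have $S_k\ge c(k+L)$, so (6) and (7) give $\mathbb E\max_{k\ge L'}\psi_k\le Cu$. If $n<L$, the same bound follows from $\mathbb E\psi_n\le u$. By (5),

$$\mathbb E\psi_{\max}\le Cu+C\sum_{1\le k<L'}\mathbb E\frac{\mathrm{tp}_k}{(k+P)^2}.$$

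Conditioning on $y_t=1$ stochastically increases $P$. Each summand is therefore at most $\mathbb E\,\mathrm{tp}_k\cdot\mathbb E(k+P)^{-2}$. The Chernoff bound $\mathbb P(P<\mu/2)\le e^{-\mu/8}$ gives $\mathbb E(k+P)^{-2}\le C(k+\mu)^{-2}$. Using (6) again,

$$\mathbb E\psi_{\max}\le Cu+Cu\sum_{1\le k<L}\frac1{k+\mu}\le Cu\ln\Big(1+\frac2{u\mu}\Big)\le Cf(u,\mu).$$

**Lower bound for small $u\mu$.** Take $n=\lceil\mu/p\rceil$ instances, each with probability $p=au$. As in Appendix B.2, $U\le p/a=u$. Predict positive up to and including the first positive label, and negative afterwards.

If the first positive is in round $k$, the expected number of later positives is at most $\mu$. By Jensen's inequality, the conditional expected utility is at least $1/(k+\mu)$. Hence

$$\psi^\star_{\rm FB}\ge\sum_{1\le k\le1/p}\frac{p(1-p)^{k-1}}{k+\mu}\ge\frac{au}e\ln\frac1{2u\mu}.$$

Thus $\Delta(u,\mu)\ge cf(u,\mu)$ whenever $u\mu\le c_0$, for a small constant $c_0\le1$.

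**Lower bound for large $u\mu$.** Assume $u\le u_0$ and $u\mu\ge C_0$, where $u_0\le1/2$ is small and $C_0\ge1$ is large. Set

$$\lambda=\frac u2,\qquad p=\theta(\lambda),\qquad m=\Big\lceil\frac\mu p\Big\rceil,\qquad\phi=\frac{1-\lambda-a\lambda}2,\qquad j=\Big\lfloor\frac{\lambda bmp}\phi\Big\rfloor.$$

Then $\phi\in[1/4,1/2]$ and $\mu\le mp\le2\mu$. Moreover, $cu\le p\le Cu$ and $cu\mu\le j\le Cu\mu$. Present $j$ instances with probability $1/2$, followed by $m$ instances with probability $p$.

Consider the contributions to $\mathbb E[\mathrm{tp}-\lambda S]$. An instance of the first group contributes $\phi$ if predicted positive, and a negative amount otherwise. An instance of the second group contributes $-\lambda bp$ under either prediction. Every fixed prediction sequence therefore has $\mathbb E\,\mathrm{tp}\le\lambda\,\mathbb ES$. By Lemma A.1,

$$U\le\lambda+\frac\lambda{b\mu-1}\le\min\Big\{u,\ \lambda+\frac C\mu\Big\}.$$

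The adaptive strategy predicts the first group as positive and observes its number $Y$ of positives. It predicts the whole second group as negative if $Y>j/2$, and as positive otherwise. With $\chi=1-\lambda+a\lambda\in[3/4,1]$,

$$\mathbb E[\mathrm{tp}-\lambda S\mid Y]\ge\chi(Y-j/2)-1.$$

We always have $\mathbb E[S\mid Y]\ge b\mu$. Applying Lemma A.1 conditionally on the labels of the first group,

$$\mathbb E[\psi\mid Y]\ge\lambda+\frac{\chi(Y-j/2)}{\mathbb E[S\mid Y]+1}-\frac C\mu.$$

The denominator is at most $C\mu$ if $Y>j/2$, and at least $am\ge c\mu/u$ otherwise. By symmetry, $\mathbb E(Y-j/2)_+=\mathbb E(j/2-Y)_+$, and this common value is at least $c\sqrt j$. For sufficiently small $u_0$ and large $C_0$, we obtain

$$\psi^\star_{\rm FB}-U\ge\mathbb E(Y-j/2)_+\,\frac{c-Cu}\mu-\frac C\mu\ge c\sqrt{\frac u\mu}\ge cf(u,\mu).$$

**Remaining parameters.** For $u'\le u$, we have $\Delta(u,\mu)\ge\Delta(u',\mu)$ and $f(u',\mu)\ge(u'/u)f(u,\mu)$. If $u_0u\mu\ge C_0$, apply the second construction with $u'=u_0u$. Otherwise, apply the first with $u'=c_0u_0u/C_0$. □

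## C I.i.d. Input Sequences: Proofs

We first linearize the gain over $h^\star$, uniformly over strategies (Lemma C.1). We then specialize to cost-sensitive strategies (Lemma C.2) and derive the results of Section 4. Throughout, $n$ is sufficiently large and $\|\cdot\|_k$ denotes the $L^k$ norm.

### C.1 Linearization

Fix one of the four kinds of information and a strategy that uses it. Let $G$ be its realized utility minus that of $h^\star$ on the same sample. A bar denotes an average over rounds. Let $D_t$ and $D_t^\star$ be the denominator contributions of the strategy and of $h^\star$, and set

$$\Delta D_t=D_t-D_t^\star,\quad\Delta r_t=r(y_t,\hat y_t)-r_t^\star,\quad\ell_t=\ell(x_t,\hat y_t),\quad\delta_t=\delta(x_t,\hat y_t).$$

Also define

$$A=\frac1n\sum_t(-\ell_t-\xi_t\delta_t),\qquad e_n=\frac{\ln n}{\sqrt n},\qquad p=\frac{1+3\alpha/2}{1+\alpha}\in(1,2).$$

In each of the four cases, $nd\,\xi_t$ is a sum over $i\ne t$ of terms equal to $r_i^\star$, $\mathbb E[r_i^\star\mid x_i]$, or $0$. These terms are independent, centered, and bounded by one. In particular, $\xi_t$ is independent of $x_t$, and $\|\xi_t\|_k\le C_kn^{-1/2}$ for every $k$.

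**Lemma C.1** (Uniform linearization)**.** *There are a random variable $W$ with $|W|\le C$ and $\mathbb EW=0$, and an event of probability at least $1-Cn^{-2}$ on which*

$$|dG-A-W|\le C\big(\bar\ell^{\,p}+e_n^{1+3\alpha/2}\big),\tag{8}$$

$$dG-W\le-d\bar\ell+Ce_n.\tag{9}$$

*Proof.* Let $\zeta_t=(nd)^{-1}\sum_{i\ne t}r_i^\star$, and define

$$M=\overline{\Delta r}+\bar\ell,\qquad W=M-\frac1n\sum_t(\zeta_t\Delta D_t-\xi_t\delta_t).$$

The variables $\Delta r_t+\ell_t$ are bounded martingale differences with respect to $(x^n,y^t)$. Given $\mathcal I_t$, the prediction is fixed and $y_t$ is independent of the other examples. Hence $\mathbb E[\zeta_t\Delta D_t\mid\mathcal I_t]=\xi_t\delta_t$. Thus $\mathbb EW=0$, and $W$ is clearly bounded.

Let $q$ be the fraction of rounds with $\hat y_t\ne h^\star(x_t)$. We use the event on which the following statements hold:

1. The quantities $|\overline{r^\star}|$, $|\overline{D^\star}-d|$, and $\max_t|\xi_t|$ are at most $e_n$.
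2. The average of $\min_{\hat y}D(y_t,\hat y)$ is at least $\gamma/2$.
3. The empirical distribution function of $\operatorname{gap}(x_t)$ is uniformly within $e_n$ of its expectation.
4. $|M|\le e_n\sqrt q$.

The first two statements follow from Hoeffding's inequality, and the third from the Dvoretzky–Kiefer–Wolfowitz inequality. For the fourth, note that the martingale increments vanish outside the disagreement rounds, and these rounds are predictable. By the Azuma–Hoeffding inequality, the sum over the first $k$ of them exceeds $\sqrt k\ln n$ in absolute value with probability at most $2e^{-c\ln^2n}$. Take a union bound over $k\le n$. The total failure probability is at most $Cne^{-c\ln^2n}\le Cn^{-2}$.

On this event, let $\omega=\overline{r^\star}/\overline{D^\star}$, so that $|\omega|\le Ce_n$. Subtracting the two utilities gives the exact identity

$$G=T/\bar D,\qquad T=\overline{\Delta r}-\omega\,\overline{\Delta D}=-\bar\ell+M-\omega\,\overline{\Delta D}.$$

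Since $\gamma/2\le\bar D\le1$ and $|W|\le Ce_n$, inequality (9) follows.

Let $m=\max\{\bar\ell^{\,1/(1+\alpha)},e_n\}\le2$. In a disagreement round, either $\operatorname{gap}(x_t)\le m$ or $\ell_t>m$. Therefore

$$q\le Cm^\alpha+e_n+\bar\ell/m\le Cm^\alpha.$$

It follows that

$$|\bar D-d|\le e_n+q\le Cm^\alpha,\qquad|T|\le\bar\ell+e_n\sqrt q+Ce_nq\le Cm^{1+\alpha/2}.$$

Hence $|dG-T|\le Cm^{1+3\alpha/2}$. Finally, $|\zeta_t-\omega|\le Ce_n^2$, so

$$|T-A-W|=\Big|\frac1n\sum_t(\zeta_t-\omega)\Delta D_t\Big|\le Ce_n^2q\le Cm^{1+3\alpha/2}.$$

Together these bounds prove (8). □

**Lemma C.2** (Cost-sensitive strategies)**.** *Let $\hat y_t=h_{\lambda^\star+z_t}(x_t)$, where $z_t$ is determined by $\mathcal I_t$ and does not depend on example $t$. Suppose that $\|z_t\|_k\le C_kt^{-1/2}$ for all $k$ and $t\le n$. Then*

$$d\,\mathbb EG=\frac1n\sum_t\mathbb E\big[\Psi(z_t)+(\xi_t-z_t)\Psi'(z_t)\big]+o(\rho_n).$$

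*Proof.* The pair $(z_t,\xi_t)$ is independent of $x_t$, so (4) shows that the displayed average equals $\mathbb EA$. We have $e_n^{1+3\alpha/2}=o(\rho_n)$, and $G$, $A$, $W$ are bounded. By (8), it suffices to prove $\mathbb E\bar\ell^{\,p}=o(\rho_n)$.

Fix $\tau>0$ and let $\epsilon_t=n^\tau t^{-1/2}$. Markov's inequality with a high moment shows that $|z_t|\le\epsilon_t$ for all $t$, with probability $1-O(n^{-2})$. On this event, Lemma A.2 gives

$$\ell_t\le\epsilon_t\mathbf 1\{\operatorname{gap}(x_t)\le\epsilon_t\}.$$

The right-hand sides are independent. Their average has mean at most $Cn^{-1}\sum_t\epsilon_t^{1+\alpha}\le Cn^{2\tau}\rho_n\ln n$. Its standard deviation is at most $Cn^{-1}(\sum_t\epsilon_t^{2+\alpha})^{1/2}\le Cn^{2\tau-1}$. Since $p<2$,

$$\mathbb E\bar\ell^{\,p}\le C(n^{2\tau}\rho_n\ln n)^p+O(n^{-2}).$$

Since $p>1$, this is $o(\rho_n)$ for sufficiently small $\tau$. □

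### C.2 Optimal values

*Proof of Theorem 4.2.* Let $Q_n=n^{-1}\sum_t\mathbb E\Psi(\xi_t)$. Lemma C.2 with $z_t=\xi_t$ shows that rule (2) has $d\,\mathbb EG=Q_n+o(\rho_n)$.

For the upper bound, take any strategy and fix $\epsilon\in(0,1/2)$. Define

$$J=\frac1n\sum_t\max_{\hat y}\big\{-(1-\epsilon)\ell(x_t,\hat y)-\xi_t\delta(x_t,\hat y)\big\}\ge\max\{0,\ A+\epsilon\bar\ell\}.$$

Work on the event of Lemma C.1, with $C$ the constant in (8). If $C\bar\ell^{\,p}\le\epsilon\bar\ell$, then (8) gives

$$dG\le W+J+Ce_n^{1+3\alpha/2}.$$

Otherwise $\bar\ell>(\epsilon/C)^{1/(p-1)}$. For large $n$, (9) then gives $dG\le W$, so the same inequality holds. Taking expectations and using (4) and (3),

$$d\,\mathbb EG\le\frac{1-\epsilon}n\sum_t\mathbb E\Psi\Big(\frac{\xi_t}{1-\epsilon}\Big)+o(\rho_n)\le Q_n+C\epsilon\rho_n+o(\rho_n).$$

This holds uniformly over strategies. Since $\epsilon$ is arbitrary, $V_n-B_n=Q_n/d+o(\rho_n)$.

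It remains to evaluate $Q_n$. Fix $s\in(0,1)$ and let $t=\lceil sn\rceil$. The variance of $d\sqrt n\,\xi_t$ tends to $v(s)$. By the central limit theorem and convergence of second moments, $d\sqrt n\,\xi_t$ can be coupled with $\sqrt{v(s)}\,Z$ so that their $L^2$ distance tends to zero. Inequality (3) and the Cauchy–Schwarz inequality give

$$\rho_n^{-1}\Big|\frac1d\,\mathbb E\Psi(\xi_t)-g_n\big(\sqrt{v(s)}\big)\Big|\to0.$$

By (3), the left-hand side is bounded uniformly in $s$ and $n$. Dominated convergence in $s$ completes the proof. □

*Proof of Corollary 4.3.* The function $g_n$ is convex and nonnegative with $g_n(0)=0$, so it is nondecreasing on $[0,\infty)$. If $\sigma_y^2\ge\frac54\sigma_x^2$, then $2\sigma/3\ge\sigma_x$. Jensen's inequality gives

$$\int_0^1g_n(\sigma\sqrt s)\,ds\ge g_n(2\sigma/3)\ge g_n(\sigma_x),$$

which proves the first claim. For a regular problem, dominated convergence gives $g_n(\tau)/\rho_n\to\kappa\tau^{1+\alpha}$. The second claim follows from $\int_0^1s^{(1+\alpha)/2}ds=2/(3+\alpha)$. □

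### C.3 Expected utility of OMMA

*Proof of Theorem 4.4.* Let $w_t=\lambda_t-\lambda^\star\in[-1,1]$ and $S_t=\sum_{i\le t}D_i\le t$. By Hoeffding's inequality, $S_t\ge\gamma t/2$ except with probability $e^{-ct}$.

**A preliminary rate.** On this event,

$$w_{t+1}-w_t=\frac{N(y_{t+1},\hat y_{t+1})-\lambda_tD_{t+1}}{S_{t+1}}.$$

This increment is at most $C/t$ in absolute value. Given the first $t$ examples, its mean is $\Phi(\lambda_t)/S_t+O(t^{-2})$. The slope bound on $\Phi$ gives $w_t\Phi(\lambda_t)\le-\gamma w_t^2$. For even $k\ge2$ and $t\ge k$, Taylor expansion followed by Young's inequality yields

$$\begin{aligned}\mathbb Ew_{t+1}^k&\le\Big(1-\frac{k\gamma}t\Big)\mathbb Ew_t^k+C_k\big(t^{-2}\,\mathbb Ew_t^{k-2}+t^{-k}\big)\\&\le\Big(1-\frac{k\gamma}{2t}\Big)\mathbb Ew_t^k+C_kt^{-1-k/2}.\end{aligned}$$

Induction on $t$ gives $\|w_t\|_k\le C_kt^{-\gamma/4}$.

**Improving the rate.** We have the identity

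$$S_tw_t=\sum_{i\le t}r_i^\star+\sum_{i\le t}\Delta r_i.\tag{10}$$

Condition on the first $i-1$ examples. By Lemma A.2, a disagreement with $h^\star$ in round $i$ has probability at most $C|w_{i-1}|^\alpha$. The conditional mean of $\Delta r_i$ is at most $C|w_{i-1}|^{1+\alpha}$ in absolute value. Separating the martingale part of (10) and applying the Azuma–Hoeffding inequality,

$$\|w_t\|_k\le C_kt^{-1/2}+\frac Ct\sum_{i<t}\|w_i\|_{2k}^{1+\alpha}.$$

Thus a decay exponent $\vartheta<1/2$, valid for all moments, improves to $\min\{1/2,(1+\alpha)\vartheta\}$. After finitely many steps, we obtain $\|w_t\|_k\le C_kt^{-1/2}$ for all $k$.

The same conditional bounds now give

$$\Big\|\sum_{i\le t}\Delta r_i\Big\|_2\le C\Big(\sum_{i\le t}i^{-\alpha/2}\Big)^{1/2}+C\sum_{i\le t}i^{-(1+\alpha)/2}=o(\sqrt t).$$

The disagreement probability tends to zero, so $S_t/t\to d$ in probability.

**Evaluating the gain.** Apply Lemma C.2 with $\mathcal I_t=(x^t,y^{t-1})$ and $z_t=w_{t-1}$. Here $\xi_t=(t/n)\nu_t$, where $\nu_t=(td)^{-1}\sum_{i<t}r_i^\star$. Neither $z_t$ nor $\nu_t$ depends on $n$. By (10) and the central limit theorem,

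$$\sqrt t\,(z_t,\nu_t)\ \Rightarrow\ (\sigma Z/d,\ \sigma Z/d),$$

and all moments are bounded. Write $K=\kappa\sigma^{1+\alpha}$. Regularity and Lemma A.2 give, as $t\to\infty$,

$$t^{(1+\alpha)/2}\big(\mathbb E\Psi(z_t),\ \mathbb E[z_t\Psi'(z_t)],\ \mathbb E[\nu_t\Psi'(z_t)]\big)\to dK\,(1,\ 1+\alpha,\ 1+\alpha).$$

Consequently,

$$\mathbb EG=\frac1n\sum_{t=1}^nt^{-(1+\alpha)/2}\Big[K\Big((1+\alpha)\frac tn-\alpha\Big)+\epsilon_{t,n}\Big]+o(\rho_n),$$

where $\sup_{n\ge t}|\epsilon_{t,n}|\to0$ as $t\to\infty$. For $\alpha<1$, the ratio $\mathbb EG/\rho_n$ therefore tends to

$$K\int_0^1\big((1+\alpha)s-\alpha\big)s^{-(1+\alpha)/2}\,ds=K\,\frac{2(1-3\alpha)}{(1-\alpha)(3-\alpha)}.$$

For $\alpha=1$, the harmonic sum dominates, and $\mathbb EG=-(K+o(1))\,n^{-1}\ln n$. □
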